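# Calibrating Any Digital Twin with One Universal Table of Summaries

Claude

*Autonomous unpublished manuscript*

## Abstract

A randomized controlled trial (RCT) shows how a treatment effect varies with baseline covariates. Carrying the effect to a target population also requires the target covariate distribution $P$, which is often known only through summaries. Digital twins (DTs) supply a synthetic distribution $Q$ in its place, but ordinary summaries cannot reveal DT errors in the structure they omit. We construct one random table of $m$ summaries that can be published before the trial and the DTs exist. We assume a finite covariate space of any size, a bounded effect, exact summaries, and a DT distribution that has computable probabilities and is independent of the table's random seed. The mean squared error caused by not knowing $P$ is then $O(D_m(P,Q)^2/m)$ for an explicit discrepancy $D_m$. In particular, it is $O(\mathrm{KL}(P\|Q)/m)$, with no dependence on the number of covariate profiles. Once $m$ exceeds an absolute constant, intervals of matching length have finite-sample coverage for every $P$ and $Q$. We also prove a matching lower bound, in the worst case over covariate spaces, for every class of pairs $(P,Q)$ closed under data processing. The same table and estimator are therefore minimax optimal up to an absolute constant for all f-divergence balls at once. This holds even against summaries designed with knowledge of $Q$ and the class, though not of the effect.

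## 1 Introduction

Randomized controlled trials (RCTs) identify treatment effects among the people who enroll. Decisions usually concern a wider population. If conditional effects carry over, the average treatment effect (ATE) in that population is the conditional effect averaged over the target covariate distribution [Dahabreh et al., 2020]. Often this distribution is available only through published summaries, to which the trial is reweighted [Deville and Särndal, 1992, Hainmueller, 2012].

Li, Ma and Wang [2026] propose filling in the unreported structure with digital twins (DTs) generated by a language model. They calibrate a mixture of trial and DT covariates to the summaries. Their estimator targets the population ATE when this mixture equals the target distribution, and they point out that the summaries cannot confirm this. Other recent approaches report bounds [arXiv:2612.47287], assume that synthetic-data errors are exchangeable across tasks [Tan and Zrnic, 2026], or model the population shift as random [Zhang and Rothenhäusler, 2026].

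We ask what a registry should publish so that later analysts need none of these assumptions. The registry does not know which treatment effect will be studied, which generator will be used, or how that generator will be wrong. A single table has to serve all of them.

The closest earlier results concern linear sketches. Random projections [Alon et al., 1999] weighted by $Q^{-1/2}$ give squared error of order $\chi^2(P\|Q)/m$. They require the DT distribution $Q$ when the table is made, and $\chi^2$ can be exponentially larger than the Kullback–Leibler (KL) divergence. The $L_1$ samplers of Andoni et al. [2011] and Jayaram and Woodruff [2018] do not require $Q$. On $K$ profiles, the latter lead to squared error of order $\|P-Q\|_1^2(\log K)/m$, which grows with $K$. Communication protocols can achieve costs governed by KL divergence [Harsha et al., 2010] or handle general norms [Andoni et al., 2023], but their messages are not population means. For lower bounds, Kunsch et al. [2024] show that approximating summable vectors from linear measurements must depend on $K$, and Kunsch and Wnuk [2026] leave the sharp rate as a conjecture.

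The paper has three results. All concern finite covariate spaces, bounded effects, exact summaries, and DTs that are independent of the table's seed.

1. One table, which depends only on the covariate space and $m$, gives squared error $O(D_m(P,Q)^2/m)$ for every target and every DT distribution. Since $D_m^2\le 5\,\mathrm{KL}(P\|Q)$, the error is at most a constant times the generator's excess log loss divided by $m$.
2. For $m\ge168$, the table estimates $D_m$ within a constant factor with high probability. It yields confidence intervals that are valid however poor the DTs are and that shorten as the DTs improve.
3. The discrepancy $D_m$ determines the minimax risk of every class closed under data processing, in the worst case over covariate spaces. Tailoring the summaries to the DTs and the class can gain only a constant factor.

Section 2 describes the table and the estimator, and Section 3 states the guarantees. Section 4 works out examples, and Section 5 gives the limitations. Proofs are in the appendices.

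## 2 Method

We first isolate the part of the problem that concerns the target distribution. We then define the table and turn it into correction weights for the DTs.

### 2.1 Target populations described by summaries

Let $\mathcal X$ be a finite set of $K$ covariate profiles. Let $P$ be the target distribution and $Q$ the DT distribution. For example, $Q$ may be the law of a language model, the empirical law of generated records, or the fitted mixture of Li, Ma and Wang [2026]. Write $Pf=\sum_xP(x)f(x)$, and set
$$\Delta=P-Q,\qquad \delta=\|\Delta\|_1 .$$

A *design with $m$ summaries* is a possibly random function $g:\mathcal X\to\mathbb R^m$. The registry publishes $Pg$ and the seed that generates $g$. An analyst later obtains a function $f:\mathcal X\to[-1,1]$, typically a conditional effect estimated from an RCT, and wants $Pf$. The design cannot depend on $P$ or $f$.

We measure the error of the DTs by
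$$D_m(P,Q)=\sum_{x:\Delta(x)\ne0}|\Delta(x)|\sqrt{L(x)},\qquad L(x)=\min\Big\{m,\ \log\Big(e+\frac{|\Delta(x)|}{\delta\,Q(x)}\Big)\Big\},\tag{1}$$
where $L(x)=m$ if $Q(x)=0$. Thus $\delta\le D_m\le\delta\sqrt m$. Misplaced mass counts for more when it lies on profiles that the generator rarely produces.

### 2.2 The universal table

Let $m\ge168$ and $b=\lfloor m/42\rfloor$. The table has 21 independent blocks of $2b$ summaries, and we describe one block.

Attach to each profile an independent unit-rate Poisson process on $(0,\infty)$. Index all the resulting points by $i$. Point $i$ has a profile $X_i$, an arrival time $\Gamma_i$, and independent vectors $a_i,a_i'\sim N(0,I_b)$. The summary functions are
$$g(x)=\sum_{i:X_i=x}\frac{(a_i,a_i')}{\Gamma_i}.\tag{2}$$
The series converges almost surely. Its values are multivariate Cauchy vectors, so the design is related to the stable sketch of Indyk [2006].

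The analyst subtracts the DT summaries from the published ones and obtains
$$Pg-Qg=(Z,Z')=\sum_iz_i\,(a_i,a_i'),\qquad z_i=\frac{\Delta(X_i)}{\Gamma_i}.$$

### 2.3 Estimation of the correction weights

The analyst gives point $i$ the rank $t_i=\Gamma_i/Q(X_i)\in(0,\infty]$. In order of rank, the profiles are independent draws from $Q$, as in the Poisson representation of Li and El Gamal [2018]. The same seed therefore contains a DT sample for every generator. Put $k=b/1600$ and
$$\omega(t)=4\sqrt{\log\big(e+\min\{t/k,e^b\}\big)},\qquad \omega_i=\omega(t_i),\qquad J=\{i:t_i\le ke^b,\ \Gamma_i\le b^2\}.$$
The set $J$ has at most $Kb^2$ points on average.

**Calibration.** Fit the first half of the block by a weighted square-root Lasso [Belloni et al., 2011],
$$v\in\arg\min_{v\in\mathbb R^J}\Big\|Z-\sum_{i\in J}v_ia_i\Big\|+\sum_{i\in J}\omega_i|v_i|.\tag{3}$$
Here $\|\cdot\|$ is the Euclidean norm. We take the minimizer of least norm and set $v_i=0$ outside $J$.

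**Validation.** On the second half, compute $r=Z'-\sum_iv_ia_i'$ and $\rho=\|r\|/b$. Let $\hat\sigma$ be the smallest $\sigma\in\{2^j:j\in\mathbb Z\}$ such that
$$\sigma\ge\rho\qquad\text{and}\qquad\sum_{i\in J}\min\{v_i^2/\sigma^2,\omega_i^2\}\le b.\tag{4}$$
Debias $v$ in the manner of Zhang and Zhang [2014], adding independent standard normal variables $\zeta_i$:
$$y_i=v_i+\langle a_i',r\rangle/b+\sqrt{\hat\sigma^2-\rho^2}\;\zeta_i,\qquad i\in J.$$

**Weighting.** Fix a smooth even function $\chi:\mathbb R\to[0,1]$ that is zero on $[-2,2]$ and one outside $[-3,3]$. Define
$$\eta_\sigma(t,y)=y\,\chi\Big(\frac{y}{\sigma\omega(t)}\Big),\qquad \varphi_\sigma=y\,\partial_y\eta_\sigma-\sigma^2\partial_y^2\eta_\sigma-\eta_\sigma-t\,\partial_t\eta_\sigma .\tag{5}$$
The block estimates the DT bias $\Delta f$ by
$$\hat F=\sum_{i\in J}\varphi_{\hat\sigma}(t_i,y_i)\,f(X_i).$$
If $\rho=0$, set $\hat F=\hat\sigma=0$.

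The weight $\varphi_\sigma$ vanishes on most points, which controls the variance. Its expectation is an exact derivative in $t$. Summing over the points of profile $x$ therefore recovers $\Delta(x)$ in expectation, up to a boundary term.

The final estimator and diagnostic take medians over the 21 blocks:
$$\hat\theta(f)=Qf+\operatorname{median}(\hat F),\qquad \hat D=m\cdot\operatorname{median}(\hat\sigma).$$

### 2.4 Use for other causal estimands

The weights and $\hat D$ do not depend on $f$. They can be reused for other outcomes, for the value of a treatment rule, and for the numerator and denominator of a subgroup effect. The guarantees below apply to each such function separately.

## 3 Theoretical investigations

We give the upper bound, the lower bound, and the consequence for the target ATE. The letters $C$ and $c$ denote positive absolute constants whose values may change.

**Assumption 1 (Summaries and DTs).** *The summaries $Pg$ are exact, and the analyst can evaluate $Q$. The pair $(Q,f)$ is fixed, or is independent of the seed and of the $\zeta_i$.*

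Assumption 1 does not relate $Q$ to $P$. It allows $Q$ to miss profiles entirely, and to be fitted to the trial or to other published summaries. When $(Q,f)$ is random, Theorem 1 holds conditionally on it.

**Theorem 1 (Accuracy and coverage for every DT distribution).** *Suppose Assumption 1 holds and $m\ge168$. For every finite $\mathcal X$, all $P$ and $Q$, and every $f:\mathcal X\to[-1,1]$, the following hold.*

*(a) The estimator satisfies*
$$\mathbb E\{\hat\theta(f)-Pf\}^2\le C\,\frac{D_m(P,Q)^2}{m}\le 5C\,\frac{\mathrm{KL}(P\|Q)}{m}.$$

*(b) The diagnostic satisfies $\mathbb E\hat D^2\le CD_m^2$. For every $w\ge1$, it lies in $[D_m/w,\,wD_m]$ with probability at least $1-C/w$.*

*(c) For each $\alpha\in(0,1)$ there is $C_\alpha$, depending only on $\alpha$, such that $\hat\theta(f)\pm C_\alpha\hat D/\sqrt m$ contains $Pf$ with probability at least $1-\alpha$.*

Appendix A proves Theorem 1. For $m<168$ we use $\hat\theta(f)=Qf$, which satisfies (a) because $\delta\le D_m$.

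The next result shows that $D_m$ cannot be improved. For a Markov kernel $\mathsf K$, every f-divergence between $P\mathsf K$ and $Q\mathsf K$ is at most the corresponding divergence between $P$ and $Q$. In this sense the processed pair has DTs that are at least as good.

**Theorem 2 (A lower bound for every pair).** *Fix $m\ge1$ and distributions $P,Q$ on a finite set. There are a finite set $\mathcal X'$, a distribution $Q'$ on it, and a family of kernels $\mathsf K$ with $Q\mathsf K=Q'$ that have the following property. For every design $g$ with $m$ summaries on $\mathcal X'$, and every estimator $\tilde\theta$ based on $g$, $(P\mathsf K)g$ and $f$,*
$$\sup_{\mathsf K}\ \sup_{f:\mathcal X'\to[-1,1]}\mathbb E\{\tilde\theta-(P\mathsf K)f\}^2\ \ge\ c\,\frac{D_m(P,Q)^2}{m}.$$
*The design and the estimator may depend on $P$, $Q$, $Q'$ and the family.*

Appendix B proves Theorem 2. Call a class $\mathcal C$ of pairs on finite sets *closed under data processing* if $(P,Q)\in\mathcal C$ implies $(P\mathsf K,Q\mathsf K)\in\mathcal C$ for every kernel into a finite set. Every f-divergence ball has this property, as does every intersection of such balls. Define
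$$\mathcal R_m(\mathcal C)=\sup_Q\ \inf_{g,\tilde\theta}\ \sup_{P:(P,Q)\in\mathcal C}\ \sup_{|f|\le1}\mathbb E(\tilde\theta-Pf)^2 .$$
The outer supremum includes the covariate space. The design is chosen after $Q$ and $\mathcal C$ are known. Theorems 1 and 2 immediately give the main result.

**Corollary 1 (Universal optimality).** *For every $m\ge1$ and every nonempty class $\mathcal C$ closed under data processing,*
$$c\sup_{(P,Q)\in\mathcal C}\frac{D_m(P,Q)^2}{m}\ \le\ \mathcal R_m(\mathcal C)\ \le\ C\sup_{(P,Q)\in\mathcal C}\frac{D_m(P,Q)^2}{m}.$$
*The procedure of Section 2 attains the upper bound. Its table uses neither $Q$ nor $\mathcal C$, and its estimator does not use $\mathcal C$.*

We now include the uncertainty from the trial.

**Assumption 2 (Trial, transportability, and overlap).** *The trial has $n$ independent and identically distributed units with covariate distribution $P_1$. Treatment $T$ is assigned by a fair coin, and potential outcomes lie in $[0,1]$. The conditional average effect is the same in the trial and the target population. Moreover, $P\le BP_1$ for a known $B$.*

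Let $\hat f(x)$ be the mean of $(2T-1)(2Y-1)$ among trial units with profile $x$, and zero if there are none. Let $\tau$ be the target ATE and $\hat\tau=\hat\theta(\hat f)$.

**Corollary 2 (Inference for the target ATE).** *Suppose $m\ge168$ and Assumptions 1 and 2 hold with $f=\hat f$. Put $r_n^2=3B/n+(BK/n)^2$. Then*
$$\mathbb E(\hat\tau-\tau)^2\le2r_n^2+C\,\mathbb E D_m(P,Q)^2/m,$$
*and $\hat\tau\pm\{r_n\sqrt{2/\alpha}+C_{\alpha/2}\hat D/\sqrt m\}$ contains $\tau$ with probability at least $1-\alpha$.*

Corollary 2 is proved in Appendix C. It concerns the true target ATE and needs neither a mixture representation of $P$ nor a condition on calibration remainders. Any other trial estimator $\hat f$ with values in $[-1,1]$ can be substituted. In that case $r_n^2$ is replaced by a bound on $\mathbb E(P\hat f-\tau)^2$, the risk of an analyst who knows $P$.

## 4 Analytical comparison

We evaluate the minimax risk for common measures of DT quality and compare it with what fixed summaries allow. Appendix C contains the proofs.

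### 4.1 Rates for standard classes

**Corollary 3.** *Up to absolute constants, and for all $m\ge1$, the minimax risks are as follows.*

| Class of pairs $(P,Q)$ | $\mathcal R_m$ |
|---|---|
| KL divergence of $P$ from $Q$ at most $\kappa$ | $\min\{1,\kappa/m\}$ |
| $\sum_x(\sqrt{P(x)}-\sqrt{Q(x)})^2\le\varepsilon$, with $\varepsilon\le1$ | $\varepsilon/m+\varepsilon^2$ |
| $\delta\le\varepsilon\le1$ and $P\le\beta Q$, with $\beta\ge2$ | $\varepsilon^2\min\{1,\log(\beta/\varepsilon)/m\}$ |
| $\delta\le\varepsilon\le1$ | $\varepsilon^2$ |

In the first row, $m$ summaries and a generator with excess log loss $\kappa\le m$ give the accuracy of about $m/\kappa$ individual target records. The second row shows the cost of omitted profiles. In the last row the error can hide on arbitrarily rare profiles, and no table improves the worst-case order.

### 4.2 Fixed summaries

**Proposition 1.** *Let $Q$ be uniform on $K\ge2(m+1)$ profiles, and let $\kappa\le1$. For every nonrandom design with $m$ summaries and every estimator, there are $P$ with $\mathrm{KL}(P\|Q)\le\kappa$ and $|f|\le1$ for which the mean squared error is at least $\kappa/4$.*

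The uncorrected value $Qf$ already has squared error at most $2\kappa$, by Pinsker's inequality. In this worst case, every method of calibrating to fixed summaries gains at most a constant. The universal table gains a factor of order $m$.

## 5 Discussion

The value of a generator for transporting bounded effects is governed by the discrepancy in Eq. (1). A registry can realize that value without knowing the generator, and the analyst can measure the discrepancy from the same table.

The results have several limits.

- The registry must compute the summaries in Eq. (2). Existing tables of marginal proportions do not qualify, and we prove no privacy guarantee.
- The DTs must not be tuned to the table's seed.
- The constants are large, and we report no numerical study.
- Optimality concerns the error from not knowing $P$, in the worst case over covariate spaces. On a small space, publishing all $K$ proportions is better.

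A registry may also hold only $M$ independent records from $P$. Theorem 1 then applies to their empirical law $P_M$, and
$$\mathbb E\,\mathrm{KL}(P_M\|Q)=\mathrm{KL}(P\|Q)+\mathbb E\,\mathrm{KL}(P_M\|P)\le\mathrm{KL}(P\|Q)+\log(1+K/M).$$
The risk is therefore at most $2/M+C\{\mathrm{KL}(P\|Q)+\log(1+K/M)\}/m$. This bound gives a large gain only when the registry is large relative to the number of profiles. Using structure in the effect to relax that requirement remains open.

# Technical appendices

## A Proof of Theorem 1

We use two published results.

*Gordon's inequality* [Gordon, 1988]. Let $A$ be a standard Gaussian matrix with $b$ rows. Let $\mathcal T$ be a closed set of unit vectors in a finite-dimensional space, with Gaussian width $W=\mathbb E\sup_{x\in\mathcal T}\langle\xi,x\rangle$. Then $\min_{x\in\mathcal T}\|Ax\|\ge\sqrt b-1-W-u$ with probability at least $1-e^{-u^2/2}$.

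*The weighted Pinsker inequality* [Bolley and Villani, 2005]. For every $\psi\ge0$,
$$\Big\{\sum_x\psi(x)|\Delta(x)|\Big\}^2\le2\{1+\log Q(e^{\psi^2})\}\,\mathrm{KL}(P\|Q).$$

If $P=Q$, all corrections vanish and the theorem is trivial. Assume $\delta>0$. Taking $\psi=\sqrt L$ gives $Q(e^{\psi^2})\le e+1$, and hence $D_m^2\le5\,\mathrm{KL}(P\|Q)$.

Steps 1–6 concern one block. Write $D=D_b(P,Q)$ and $\sigma_*=D/k$. Let $A$ and $A'$ have columns $a_i$ and $a_i'$. We repeatedly use Campbell's formulas: a sum over a Poisson process has mean equal to the integral of the summand, and variance equal to the integral of its square.

**Step 1. The natural scale.** Define
$$M(\sigma)=\sum_i\min\{z_i^2/\sigma^2,\omega_i^2\},\qquad\Lambda(\sigma)=\mathbb EM(\sigma).$$
Since $\omega_i^2\le32b$, we have $\operatorname{Var}M(\sigma)\le32b\Lambda(\sigma)$.

Fix $x$ with $\Delta(x)\neq0$. Put $a=|\Delta(x)|/\sigma$ and $\bar\omega=\bar\omega_x=\omega(a/Q(x))\ge4$. The contribution of $x$ to $\Lambda(\sigma)$ is
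$$\int_0^\infty\min\{a^2/\gamma^2,\ \omega(\gamma/Q(x))^2\}\,d\gamma .$$
Splitting at $\gamma=a/\bar\omega$ bounds this by $2a\bar\omega$. For $\gamma\ge a/\bar\omega$,
$$\omega(\gamma/Q(x))^2\ge\max\{16,\ \bar\omega^2-16\log\bar\omega\}\ge\bar\omega^2/4 .$$
The range $\gamma\ge2a/\bar\omega$ therefore contributes $a\bar\omega/2$. Thus
$$\tfrac12\sum_x|\Delta(x)|\bar\omega_x\le\sigma\Lambda(\sigma)\le2\sum_x|\Delta(x)|\bar\omega_x.\tag{6}$$

Let $\mathcal D(u)$ be the sum in Eq. (1) with $b$ in place of $m$ and $u$ in place of $\delta$. Then $\mathcal D(\delta)=D$, and Eq. (6) gives
$$2\mathcal D(k\sigma)\le\sigma\Lambda(\sigma)\le12\mathcal D(k\sigma).$$
For $u\le u'$,
$$\mathcal D(u')\le\mathcal D(u)\le\mathcal D(u')+\delta\sqrt{\log(u'/u)}.$$
Because $\delta\le D$ and $\sqrt{\log y}\le y/2$ for $y\ge1$, it follows that $D/2\le\mathcal D(D)\le D$. Consequently
$$\Lambda(s\sigma_*)\le\frac{12k}s\quad(s\ge1),\qquad\frac ks\le\Lambda(s\sigma_*)\le\frac{24k}{s^2}\quad(s\le1).\tag{7}$$

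**Step 2. The calibration error.** Let $\epsilon=z-v$, and fix $\sigma\ge\sigma_*$. We claim that
$$\mathbb P\{M(\sigma)\le k,\ \|\epsilon\|>\sigma\sqrt b/2\}\le Ce^{-cb}.\tag{8}$$

The Poisson sum $\sum_{i\in J}e^{-\omega_i^2/2}$ has terms at most one and mean at most $\int_0^\infty(e+t/k)^{-8}dt\le k/4$. By Chernoff's bound, it is at most $k$ except with probability $e^{-k/2}$. Condition on points for which this holds and $M(\sigma)\le k$.

Let $S=\{i:|z_i|>\sigma\omega_i\}$ and $z^\circ=z-z_S$. Then $\sum_S\omega_i^2\le k$ and $\|z^\circ\|^2\le k\sigma^2$. A point with $t_i>ke^b$ has $\omega_i^2>k$. A point with $\Gamma_i>b^2$ has $|z_i|\le\delta/b^2\le\sigma$. Hence $S\subset J$.

Put $d=z_S-v$, so that $\epsilon=d+z^\circ$. Write $|d|_\omega=\sum_i\omega_i|d_i|$. Comparing $v$ with $z_S$ in Eq. (3) gives
$$\|A\epsilon\|+|d|_\omega\le\|Az^\circ\|+2|d_S|_\omega\le\|Az^\circ\|+2\sqrt k\,\|\epsilon\|.$$
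Except with probability $e^{-b/2}$, we have $\|Az^\circ\|\le2\sqrt b\|z^\circ\|$. If also $\|\epsilon\|>20\|z^\circ\|$, the right side is at most $\sqrt b\|\epsilon\|/5$. In that case $\|A\epsilon\|\le\sqrt b\|\epsilon\|/5$, and $\epsilon/\|\epsilon\|$ belongs to
$$\mathcal T=\{d'+sz^\circ:\ d'\in\mathbb R^J,\ |d'|_\omega\le\sqrt b/5,\ \|sz^\circ\|\le1,\ \|d'+sz^\circ\|=1\}.$$

On $\mathcal T$ we have $\|d'\|\le2$, so
$$\langle\xi,d'\rangle\le|d'|_\omega+2\Big\{\sum_{i\in J}(|\xi_i|-\omega_i)_+^2\Big\}^{1/2}.$$
Since $\mathbb E(|\xi_i|-\omega_i)_+^2\le e^{-\omega_i^2/2}$, the width of $\mathcal T$ is at most $\sqrt b/5+2\sqrt k+1=\sqrt b/4+1$. Gordon's inequality gives $\min_{\mathcal T}\|Ax\|>\sqrt b/5$ except with probability $Ce^{-cb}$. Outside these exceptional events, $\|\epsilon\|\le20\|z^\circ\|\le\sigma\sqrt b/2$. This proves Eq. (8).

**Step 3. The estimated scale.** The vector $z$ has infinite support, so $\epsilon\ne0$. Put $\bar\epsilon=\epsilon/\|\epsilon\|$ and $G=A'\bar\epsilon$. Then $G\sim N(0,I_b)$ is independent of the points and $A$, and $\rho=\|\epsilon\|\|G\|/b$. We show that, for $w\ge2$,
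$$\mathbb P\{\hat\sigma\notin[\sigma_*/w,\ w\sigma_*]\}\le Cw^{-1/2}.\tag{9}$$
Both tails use the inequality $\min\{(p+q)^2,\omega^2\}\le2\min\{p^2,\omega^2\}+2q^2$.

For the upper tail, take $\sigma=w\sigma_*/2$. Suppose $M(\sigma)\le k$, $\|\epsilon\|\le\sigma\sqrt b/2$, and $\|G\|\le2\sqrt b$. Then $\sigma$ satisfies Eq. (4), and so $\hat\sigma\le2\sigma$. By Eqs. (7) and (8),
$$\mathbb P(\hat\sigma>w\sigma_*)\le24/w+Ce^{-cb}.$$

A second bound removes the exponential term. Comparing $v$ with zero in Eq. (3) gives $\|v\|\le\|Z\|=\|z\|\|G_0\|$, where $G_0\sim N(0,I_b)$ is independent of $z$. Hence
$$\hat\sigma\le2\max\{\rho,\|v\|/\sqrt b\}\le\|z\|V_0,\qquad V_0=\frac{2(1+\|G_0\|)\|G\|}{b}+\frac{2\|G_0\|}{\sqrt b}.$$
The variable $V_0$ is independent of $z$ and has mean at most 6. Also,
$$\mathbb P(\|z\|>u)\le\mathbb E\sum_i\min\{1,z_i^2/u^2\}=2\delta/u.$$
Therefore $\mathbb P(\hat\sigma>w\sigma_*)\le12k/w$. The minimum of $Ce^{-cb}$ and $12k/w$ is at most their geometric mean, which is at most $Cw^{-1/2}$.

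For the lower tail, Eq. (4) gives
$$M(\hat\sigma)\le2b+2\|\epsilon\|^2/\rho^2=2b+2b^2/\|G\|^2.$$
The right side has mean at most $6b$, because $b\ge4$. If $\hat\sigma<\sigma_*/w$, then either $M(\hat\sigma)\ge kw/2$ or $M(\sigma_*/w)\le kw/2$. The first event has probability at most $C/w$ by Markov's inequality. So does the second, by Chebyshev's inequality, since $\Lambda(\sigma_*/w)\ge kw$. This proves Eq. (9).

**Step 4. A Gaussian representation.** Condition on the points and $A$. Write $a_i'=\bar\epsilon_iG+a_i^\perp$. The vectors $a_i^\perp$ are independent of $G$ and have cross-covariances $(\mathbb 1\{i=j\}-\bar\epsilon_i\bar\epsilon_j)I_b$.

Let $\nu_0$ be a further independent standard normal variable. Given $G$, the variables
$$\nu_i=\langle a_i^\perp,G\rangle/\|G\|+\nu_0\bar\epsilon_i$$
are independent and standard normal. The same is true of
$$\xi_i=\big\{\rho\nu_i+\sqrt{\hat\sigma^2-\rho^2}\,\zeta_i\big\}/\hat\sigma,$$
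because $\rho$ and $\hat\sigma$ are functions of the points, $A$ and $G$. Thus the $\xi_i$ are independent standard normal marks of the Poisson points. Substitution gives
$$y_i=z_i+\hat\sigma\xi_i+\rho U\bar\epsilon_i,\qquad U=\frac{\|G\|^2-b}{\|G\|}-\nu_0,\tag{10}$$
and $\mathbb EU^2=2b/(b-2)+1\le5$.

**Step 5. The correction at a fixed scale.** Fix $\sigma\in[\sigma_*/w,w\sigma_*]$ and write $\lambda=\sigma\omega(t)$. With $s=y/\lambda$, Eq. (5) becomes
$$\varphi_\sigma(t,y)=\lambda\Big(1+\frac{t\,\omega'(t)}{\omega(t)}\Big)s^2\chi'(s)-\frac{\sigma^2}\lambda\{2\chi'(s)+s\chi''(s)\}.$$
Here $0\le t\omega'/\omega\le1/2$ and $\sigma\le\lambda$. So $\varphi_\sigma(t,\cdot)$ vanishes on $[-2\lambda,2\lambda]$, is bounded by $C\lambda$, and is $C$-Lipschitz. Define
$$F(\sigma)=\sum_{i\in J}f(X_i)\varphi_\sigma(t_i,z_i+\sigma\xi_i),\qquad N(\sigma)=\sum_{i\in J}\omega_i^2\,\mathbb 1\{|z_i+\sigma\xi_i|\ge\sigma\omega_i\}.$$

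For $t\le ke^b$ we have $\mathbb P\{|\xi|\ge\omega(t)/2\}\le(e+t/k)^{-2}$. Hence $\mathbb EN(\sigma)\le4\Lambda(\sigma)+Ck$. Campbell's formula and Eq. (7) give
$$\operatorname{Var}F(\sigma)\le C\sigma^2\,\mathbb EN(\sigma)\le Cw^2D^2/b .$$

To compute the mean, let $H(t,u)=\mathbb E\eta_\sigma(t,u+\sigma\xi)$. With $y=u+\sigma\xi$, Gaussian integration by parts gives
$$u\,\partial_uH=\mathbb E\{y\,\partial_y\eta_\sigma-\sigma^2\partial_y^2\eta_\sigma\}.$$
Therefore, for every real $h$,
$$\mathbb E\varphi_\sigma(t,h/t+\sigma\xi)=-\frac{d}{dt}\{tH(t,h/t)\}.\tag{11}$$
Since $|H(t,u)-u|\le3\lambda$, we have $tH(t,h/t)\to h$ as $t\to0$.

For $Q(x)>0$, put $h_x=\Delta(x)/Q(x)$ and $T_x=\min\{ke^b,b^2/Q(x)\}$. The points of $J$ with profile $x$ have ranks of intensity $Q(x)\,dt$ on $(0,T_x]$, and $z_i=h_x/t_i$. Integrating Eq. (11),
$$\mathbb EF(\sigma)=\sum_{x:Q(x)>0}f(x)\big\{\Delta(x)-Q(x)T_xH(T_x,h_x/T_x)\big\}.$$

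We have $H(t,0)=0$ and $|\partial_y\eta_\sigma|\le C\,\mathbb 1\{|y|\ge2\lambda\}$. It follows that
$$|H(t,u)|\le C|u|\big[\mathbb 1\{|u|>\sigma\}+(e+t/k)^{-2}\big].$$
Thus $|\mathbb EF(\sigma)-\Delta f|$ is at most a constant times the sum of three terms.

- The second term in the bracket contributes at most $\delta/b^2$, because $T_x\ge kb$.
- Profiles with $Q(x)=0$ or $|h_x|>\sigma ke^b$ have $\bar\omega_x\ge4\sqrt b$. By Eq. (6), their total $|\Delta|$-mass is at most $\sigma\Lambda(\sigma)/\sqrt b$.
- Every other profile with $|h_x|/T_x>\sigma$ has $|\Delta(x)|>\sigma b^2$. Their total $|\Delta|$-mass is at most $\delta^2/(\sigma b^2)$.

By Eq. (7) and $\delta\le D$, each term is at most $CwD/\sqrt b$. We conclude that
$$\mathbb E\big[\{F(\sigma)-\Delta f\}^2+\sigma^2N(\sigma)\big]\le Cw^2D^2/b.\tag{12}$$

**Step 6. The correction at the estimated scale.** The last term in Eq. (10) is a perturbation of norm at most $\hat\sigma|U|$. It changes the $i$th weight only if $|z_i+\hat\sigma\xi_i|\ge\hat\sigma\omega_i$, or if its own $i$th coordinate is at least $\hat\sigma$ in absolute value. The Lipschitz bound and the Cauchy–Schwarz inequality give
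$$|\hat F-F(\hat\sigma)|\le C\hat\sigma\big\{|U|\sqrt{N(\hat\sigma)}+U^2\big\}.$$

Let $V$ be the sum of the bracket in Eq. (12) over the powers of two in $[\sigma_*/w,w\sigma_*]$. There are at most $Cw$ of them, so $\mathbb EV\le Cw^3D^2/b$. Except with probability $Cw^{-1/2}$, the scale $\hat\sigma$ lies in this range, $U^2\le w$, and $V\le w^4D^2/b$. On that event $|\hat F-\Delta f|\le Cw^{5/2}D/\sqrt b$. Hence
$$\mathbb P\big(|\hat F-\Delta f|>uD/\sqrt b\big)\le Cu^{-1/5}\qquad\text{for all }u>0.$$

**Step 7. Medians.** A median of 21 values leaves an interval only if at least 11 of the values do. By independence of the blocks,
$$\mathbb P\big(|\hat\theta(f)-Pf|>uD/\sqrt b\big)\le Cu^{-11/5},\qquad\mathbb P\big\{\hat D/m\notin[\sigma_*/w,w\sigma_*]\big\}\le Cw^{-11/2}.$$
The numbers $b$, $k$ and $m$ are comparable, and $D\le D_m\le D\sqrt{m/b}$. Integrating the first tail gives (a). The second tail gives (b).

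For (c), choose $u$ and $w$ so that each bound is at most $\alpha/2$. Outside the two events, $|\hat\theta(f)-Pf|\le Cuw\hat D/\sqrt m$. $\square$

## B Proof of Theorem 2

The proof uses a self-similar prior under which a real-valued summary carries at most two bits about the leading part of the distribution. Geometric superposition was used for lower bounds by Do Ba et al. [2010], and Gaussian channel capacity by Price and Woodruff [2011]. The information bound below is a form of the projection entropy bound of Feng and Hu [2009].

**Lemma 1.** *For each $h$ in a finite set of groups, let $\ell_h\ge1$ be an integer. Let $I_{h,1},I_{h,2},\dots$ be uniform on $2^{\ell_h}$ cells, with all these variables independent. Define the probability vectors*
$$R_h=\sum_{j\ge1}3\cdot4^{-j}\,\mathbf e_{I_{h,j}},$$
*where $\mathbf e_I$ is the point mass at $I$. Let $Y\in\mathbb R^m$ be a fixed linear function of $(R_h)_h$. Then all estimates $\hat R_h$ based on $Y$ satisfy*
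$$\sum_h\ell_h\,\mathbb P\big(\|\hat R_h-R_h\|_\infty\ge1/4\big)\ge\frac18\Big(\sum_h\ell_h-8m\Big).$$

*Proof.* Let $\mathrm{MI}$ denote mutual information in bits, and put $I=(I_{h,1})_h$. We can write $Y=y(I)+Y'/4$, where $Y'$ is a copy of $Y$ independent of $I$.

For an independent $\xi\sim N(0,I_m)$, let $\Psi(s)=\mathrm{MI}(Y;Y+s\xi)$. The chain rule gives
$$\Psi(s)=\mathrm{MI}(I;Y+s\xi)+\Psi(4s).$$
Since $Y$ is bounded, the Gaussian capacity bound gives $\Psi(4^{-n})\le2mn+O(1)$ as $n\to\infty$. Telescoping,
$$\sum_{j=1}^n\mathrm{MI}(I;Y+4^{-j}\xi)\le2mn+O(1).$$
Mutual information is lower semicontinuous under weak convergence, so $\mathrm{MI}(I;Y)\le2m$. By independence, $\sum_h\mathrm{MI}(I_{h,1};Y)\le2m$.

If $\|\hat R_h-R_h\|_\infty<1/4$, then $I_{h,1}$ is the only coordinate of $\hat R_h$ above $1/2$. Suppose this event fails with probability less than $1/8$. Fano's inequality then gives
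$$\mathrm{MI}(I_{h,1};Y)\ge7\ell_h/8-0.55\ge\ell_h/4 .$$
The values $\ell_h$ of such groups therefore sum to at most $8m$. Every other group fails with probability at least $1/8$. $\square$

We now prove the theorem. Assume $\delta>0$ and write $D=D_m(P,Q)$.

**Step 1. Blocks.** We divide the population into blocks indexed by $j$, allowing profiles to be split at random. Block $j$ has a *small part* of $Q$-mass $p_j$ and a *large part* of $Q$-mass $q_j>0$. Their $\Delta$-masses are $s\mu_j$ and $-s\mu_j$, for a sign $s$ and numbers $\mu_j>0$. We find distinct powers of two $\ell_j\le m$ such that
$$(2^{\ell_j}-1)p_j\le q_j,\qquad\sum_j\mu_j\sqrt{\ell_j}\ge D/16.\tag{13}$$

If $D\le8\delta$, use one block with parts $\{\Delta>0\}$ and $\{\Delta\le0\}$. The small part is the one with smaller $Q$-mass. Then $\mu=\delta/2$ and $\ell=1$ satisfy Eq. (13).

If $D>8\delta$, profiles with $L(x)<4$ contribute less than $D/4$ to Eq. (1). Choose $s$ so that profiles with $s\Delta(x)>0$ and $L(x)\ge4$ contribute at least $3D/8$. The small parts are the nonempty sets
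$$A_j=\{x:s\Delta(x)>0,\ \ell_j\le L(x)<2\ell_j\},\qquad\ell_j=2^j,\quad j\ge2 .$$
With $\mu_j=|\Delta(A_j)|$, we have $\sum_j\mu_j\sqrt{\ell_j}\ge D/4$.

On $A_j$,
$$\frac{|\Delta(x)|}{\delta Q(x)}\ge e^{\ell_j}-e\ge\frac{e^{\ell_j}}2,$$
so $p_j\le2e^{-\ell_j}\mu_j/\delta$. Since $\mu=\sum_j\mu_j\le\delta/2$, the complement of $\bigcup_jA_j$ has $Q$-mass at least $1/2$. Split this complement into the large parts, in proportions $\mu_j/\mu$. Then $q_j\ge\mu_j/\delta$. Equation (13) follows because $2^\ell\le e^\ell/2$ for $\ell\ge4$.

**Step 2. Kernels.** Put $\sigma=D/(176m)$. Split block $j$ uniformly at random into $\lfloor\mu_j/(\sigma\sqrt{\ell_j})\rfloor$ groups. If this number is zero, send the whole block to a single new cell.

A group $h$ in block $j$ inherits $\ell_h=\ell_j$ and has masses $p_h,q_h,\mu_h$, with $\mu_h\ge\sigma\sqrt{\ell_h}$. The $\ell_j$ sum to at most $2m$, so
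$$\sum_h\ell_h\ge\frac{D}{16\sigma}-2m=9m .$$

Give group $h$ its own $2^{\ell_h}$ cells, with uniform law $U_h$. For a probability vector $R_h$ on these cells, the kernel sends the small part to $R_h$ and the large part to
$$\{(p_h+q_h)U_h-p_hR_h\}/q_h .$$
This is a probability vector by Eq. (13). On the cells of the group,
$$Q\mathsf K=(p_h+q_h)U_h,\qquad P\mathsf K-Q\mathsf K=s\,c_h(R_h-U_h),$$
where $c_h=\mu_h(p_h+q_h)/q_h\ge\sigma\sqrt{\ell_h}$. In particular, $Q'=Q\mathsf K$ does not depend on the $R_h$.

**Step 3. The Bayes risk.** Draw the $R_h$ as in Lemma 1. Independently draw the values of $f$ as independent uniform signs. Condition on the design and on any randomness used by the estimator. Up to a known shift, the summaries $Y$ are a linear function of the $R_h$.

Write $P'=P\mathsf K$. Since $f$ is independent of $(P',Y)$, the Bayes estimator is $\mathbb E[P'\mid Y]f$. Averaging over $f$, its risk is
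$$\mathbb E\|P'-\mathbb E[P'\mid Y]\|^2=\sum_hc_h^2\,\mathbb E\|R_h-\mathbb E[R_h\mid Y]\|^2 .$$
By Lemma 1, this is at least
$$\frac{\sigma^2}{16}\cdot\frac{9m-8m}{8}=c\,\frac{D^2}{m}.$$
The maximal risk is at least the Bayes risk. $\square$

**Remark.** Lemma 1 also gives the rate conjectured by Kunsch and Wnuk [2026] for non-adaptive randomized approximation of $\ell_p^K\hookrightarrow\ell_q^K$. This covers $1\le p<2$ and $p<q\le\infty$, with $m\le K^a$ measurements for fixed $a<1$ and large $K$.

For $K\ge32m$, take $\ell=\lfloor\log_2(K/(16m))\rfloor$ and $n_0=\lceil16m/\ell\rceil$ groups. The vector $n_0^{-1/p}(R_h)_h$ lies in the unit ball of $\ell_p^K$. By Lemma 1, the expected fraction of failed groups is at least $1/16$. The expected $\ell_q$ error is therefore at least $n_0^{1/q-1/p}/64$. In the stated range this has order $\min\{1,(\log K)/m\}^{1/p-1/q}$, which is the upper bound they record.

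## C Proofs of the remaining results

*Proof of Corollary 2.* The score $(2T-1)(2Y-1)$ lies in $[-1,1]$, and its conditional mean is the conditional average effect. Let $n_x$ be the number of trial units with profile $x$, and let $M_0=\sum_xP(x)\mathbb 1\{n_x=0\}$. Conditioning on the covariates gives
$$\mathbb E(P\hat f-\tau)^2\le\sum_xP(x)^2\,\mathbb E\frac{\mathbb 1\{n_x>0\}}{n_x}+\mathbb EM_0^2 .$$
The expectation inside the sum is at most $2/\{nP_1(x)\}$, so the sum is at most $2B/n$.

The empty-cell indicators are negatively correlated, and $P(x)e^{-nP_1(x)}\le B/n$. Hence $\mathbb EM_0^2\le B/n+(BK/n)^2$, and $\mathbb E(P\hat f-\tau)^2\le r_n^2$. Apply Theorem 1 conditionally on $(Q,\hat f)$. For the interval, also apply Markov's inequality to $(P\hat f-\tau)^2$. $\square$

*Proof of Corollary 3.* Each class is closed under data processing. By Corollary 1, it suffices to find the order of $\sup D_m$.

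*KL ball.* We have $D_m^2\le\min\{5\kappa,4m\}$. For $\kappa\le1$, take $Q=(\frac12,\frac12)$ and $P=(\frac{1+\sqrt\kappa}2,\frac{1-\sqrt\kappa}2)$. This pair has $\chi^2$-divergence $\kappa$, so its KL divergence is at most $\kappa$, and $D_m\ge\sqrt\kappa$. For $\kappa>1$, take $P=(1,0)$ and $Q=(e^{-\kappa},1-e^{-\kappa})$. This pair has KL divergence $\kappa$ and $D_m^2\ge c\min\{m,\kappa\}$.

*Hellinger ball.* Where $P>4Q$, we have $|\Delta|\le3(\sqrt P-\sqrt Q)^2$, so these profiles contribute at most $3\varepsilon\sqrt m$. Elsewhere $\Delta^2/Q\le9(\sqrt P-\sqrt Q)^2$. By the Cauchy–Schwarz and Jensen inequalities, the remaining profiles contribute at most $3\sqrt{\varepsilon\log(e+1)}$. For the lower bound, use the first pair above with $\kappa=\varepsilon$, and also the pair $P=(1-\varepsilon/2,\varepsilon/2)$, $Q=(1,0)$.

*Bounded ratio.* Here $|\Delta|\le\beta Q$, so $D_m^2\le\delta^2\min\{m,\log(e+\beta/\delta)\}$. This bound increases with $\delta$. Its order at $\delta=\varepsilon$ is attained by $Q=(q,1-q)$ and $P=(\beta q,1-\beta q)$, with $q=\varepsilon/\{2(\beta-1)\}$.

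*Total variation ball.* We have $D_m\le\varepsilon\sqrt m$. The pair $P=(1-\varepsilon/2,\varepsilon/2)$, $Q=(1,0)$ attains this order. $\square$

*Proof of Proposition 1.* Consider the polytope of vectors $h\in[-1,1]^K$ with $\sum_xh(x)=0$ and $\sum_xh(x)g(x)=0$. It is cut out of the cube by at most $m+1$ equations. A vertex therefore has at least $K-m-1\ge K/2$ coordinates equal to $\pm1$.

For such a vertex, put $P_\pm=Q(1\pm\sqrt\kappa\,h)$. Both distributions have the same summaries, and both have KL divergence at most $\kappa$ from $Q$. With $f=\operatorname{sign}(h)$, we have $P_+f-P_-f\ge\sqrt\kappa$. An estimator has the same law under both, so its mean squared error is at least $\kappa/4$ under one of them. $\square$
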